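# Certifiable Counterfactual Fairness: Threshold, Bound and Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness is usually unidentifiable, so a classifier can be certified from data only if it is fair in every causal model compatible with the data. Much work has gone into tightening the bounds used for such certificates. In this paper, we ask how much accuracy even the tightest bounds can buy over discarding the descendants of the sensitive attribute. For discrete Markovian models, the answer has a threshold. Let $\tau$ be the fairness tolerance, $d$ the greatest distance from the sensitive attribute to a descendant, and $\alpha<1$ a bound on the descendants' conditional probabilities. Until it saturates, the largest possible gain is $\Theta(\tau)$ for each fixed $\alpha<1/2$, $\Theta(\tau\sqrt d)$ for $\alpha=1/2$, and $\tau e^{\Theta(d)}$ for each fixed $\alpha>1/2$. The upper bounds do not depend on the number of attributes or their domain sizes. They come with a post-processing rule that makes any certified classifier exactly fair.

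## 1 Introduction

Counterfactual fairness [Kusner et al., 2017] compares the prediction for an individual with the prediction that the individual would have received in another demographic group. One safe way to achieve it is to use only non-descendants of the sensitive attribute, which may discard most of the data. [Wu et al., 2019a] proposed to keep the descendants, bound the unidentifiable counterfactual quantity, and learn a classifier whose bounds stay within a tolerance $\tau$. Their classifiers were more accurate in experiments than the non-descendant baseline.

Those bounds take a maximum and a minimum over the counterfactual values of the descendants, and can be loose. Later work gave more general or tighter bounds [Wu et al., 2019b; Zhang et al., 2022; Rho et al., 2025]. Sharp bounds are now known for Markov decision processes [Lally et al., 2026] and for complete records in arbitrary finite Markovian models [Zhou and Sun, 2026]. These results evaluate a given query. They leave open how accurate a classifier that passes the sharp test can be.

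The closest results on that question concern exact fairness. [Nilforoshan et al., 2022] use a Markov chain of counterfactual transitions to show that, under a connectivity condition on a given model, fair policies ignore the affected attributes. [Fawkes and Evans, 2023] show that, in almost all discrete models, counterfactually invariant functions depend only on non-descendants. Neither statement controls what happens at a positive tolerance. In other directions, [Russell et al., 2017] learn predictors that are approximately fair in several specified models, and [Zhou et al., 2024] compute the cost of fairness in one invertible model.

In this paper, we determine how the accuracy gain of certifiable classifiers can grow. A change in the sensitive attribute travels along a path only as long as the attributes on that path change too. If no value has conditional probability above $1/2$, the data cannot force the change to stop. If all these probabilities are bounded strictly below $1/2$, the change can also weaken the correlation between the two worlds at every attribute simultaneously. We turn these observations into a variance inequality that is valid on every graph, and use it to round certified classifiers to exactly fair ones. For example, when all conditional probabilities are at most $1/4$, no valid bounding method can gain more than $2\tau$ over the baseline.

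We then construct instances showing that the constant, square-root and exponential regimes all occur. In the last two regimes, sharp bounds can permit a constant gain in accuracy at arbitrarily small $\tau$, while the max/min bounds permit at most $\tau$.

## 2 Preliminaries

### 2.1 Causal Models and Compatibility

Let $S\in\{s^-,s^+\}$ be the sensitive attribute and $\mathbf X$ the other attributes, all with finite domains. We are given a directed acyclic graph $\mathcal G$ on these variables and a distribution $P$ that factorizes over it. A *row* of a variable $V$ is a distribution $P(V\mid\pi)$, where $\pi$ is a configuration of its parents $\mathsf{Pa}(V)$ with positive probability.

**Definition 1** (Compatible Model). *A compatible model is a system of equations $V=f_V(\mathsf{Pa}(V),U_V)$, with mutually independent exogenous variables $U_V$, that generates $P$.*

These are Markovian structural causal models [Pearl, 2009]. We write $V_s$ for the value of $V$ when the equation of $S$ is replaced by $S=s$. Since $U_V$ is independent of $\mathsf{Pa}(V)$, the variable $f_V(\pi,U_V)$ has distribution $P(V\mid\pi)$ whenever $\pi$ has positive probability.

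### 2.2 Counterfactual Inference from a Complete Record

The following fact is part of Theorem 1 of [Zhou and Sun, 2026]; see also [Lally et al., 2026].

**Lemma 1.** *Condition a compatible model on a record $(s',\mathbf x)$ of positive probability. Then the exogenous variables remain independent. If the record has $V=v$ and $\mathsf{Pa}(V)=\pi$, then $f_V(\pi,U_V)=v$, and for every $\pi'$ of positive probability,*
$$\Pr\big(f_V(\pi',U_V)=v'\mid s',\mathbf x\big)\le \frac{P(v'\mid\pi')}{P(v\mid\pi)}.$$

Indeed, the record is the intersection of the independent events $\{f_V(\pi,U_V)=v\}$.

## 3 Quantifying and Bounding Certifiable Fairness

A classifier produces a binary prediction $\hat Y$ from $S$, $\mathbf X$ and its own independent randomness. Its accuracy is $P(\hat Y=Y)$, where the binary label $Y$ may have any distribution given $(S,\mathbf X)$.

As in [Wu et al., 2019a], individuals are described by a profile set $\mathbf Z\subseteq\mathbf X$. We split $\mathbf Z$ into the non-descendants $\mathbf A$ of $S$ and the descendants $\mathbf M=(M_1,\dots,M_n)$, listed in topological order. Throughout, we assume that

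- $\mathbf Z\cup\{S\}$ contains all of its ancestors, as it does when $\mathbf Z=\mathbf X$;
- $0<P(s^+\mid\mathbf a)<1$ whenever $P(\mathbf a)>0$.

We call $(\mathcal G,P,\mathbf Z,Y)$ an *instance*, and write $h(s,\mathbf z)=P(\hat y^+\mid s,\mathbf z)$ for the acceptance rate of a classifier.

**Definition 2** ($\tau$-Certifiable Classifier). *A classifier is $\tau$-certifiable if*
$$\big|P(\hat y^+_s\mid s',\mathbf z)-h(s',\mathbf z)\big|\le\tau$$
*in every compatible model, for both ordered pairs $s\ne s'$ and every $\mathbf z$ with $P(s',\mathbf z)>0$.*

These are exactly the classifiers accepted by sharp bounds. Every valid bounding method accepts a subset of them. We require both directions, as in the original definition of counterfactual fairness. The relaxed definition in [Wu et al., 2019a] is written for one direction, and Section 5.3 shows that the difference matters.

In every compatible model,
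$$P(\hat y^+_s\mid s',\mathbf a,\mathbf m)=\mathbb E\big[h(s,\mathbf a,\mathbf M_s)\mid s',\mathbf a,\mathbf m\big].\tag{1}$$
To see this, let $U'$ collect the classifier's randomness and the exogenous variables of $\mathbf X\setminus\mathbf Z$. There is a function $F$ with $\hat Y=F(S,\mathbf A,\mathbf M,U')$ and $\hat Y_s=F(s,\mathbf A,\mathbf M_s,U')$. By the first assumption, $U'$ is independent of $(S,\mathbf Z,\mathbf M_s)$, so averaging over $U'$ gives (1). By the second, $\mathbf M_s$ has distribution $P(\mathbf M\mid s,\mathbf a)$ given $\mathbf A=\mathbf a$. Thus the counterfactual world visits only configurations of positive probability.

We call a classifier *flat* if $h(s,\mathbf a,\mathbf m)$ depends only on $\mathbf a$. By (1), flat classifiers are $0$-certifiable. When $\mathbf Z=\mathbf X$, they form the non-descendant baseline. We will bound the distance from a certifiable classifier to a flat one using two parameters.

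**Definition 3** (Type). *Let $0<\alpha<1$ and $d\ge1$. An instance has type $(\alpha,d)$ if $\mathcal G$ contains a tree on $\{S\}\cup\mathbf M$, directed away from $S$ and of height at most $d$, such that every row of every relay has all entries at most $\alpha$. A relay is a node of $\mathbf M$ that has a child in the tree.*

One may take a shortest-path tree, so that $d$ is the greatest distance from $S$ to a node of $\mathbf M$. Nothing is assumed about the remaining edges or the rows of the leaves. We exclude $\alpha=1$ because a constant relay can shield its descendants from $S$ completely.

### 3.1 Coupling the Two Worlds

We begin with two examples. If every $M_i$ is a child of $S$, some compatible model redraws all of $\mathbf M$ independently when $S$ changes. By (1), $h(s',\mathbf a,\mathbf m)$ is then within $\tau$ of a number that does not depend on $\mathbf m$. This argument already fails for $S\to M_1\to M_2$. Redrawing $M_1$ sometimes returns its old value, and then $M_2$ must keep its old value too. We therefore need couplings of the two worlds that respect this constraint.

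Fix $\mathbf a$. For each $i$ and each ordered pair $(\pi,\pi')$ of parent configurations of positive probability, choose a coupling $\kappa_i^{\pi,\pi'}$ of the corresponding rows of $M_i$. Require it to be the identity coupling when $\pi=\pi'$. Generate sequences $\mathbf M^-,\mathbf M^+$ by drawing, in order,
$$(M_i^-,M_i^+)\sim\kappa_i^{\pi_i^-,\pi_i^+},$$
where $\pi_i^\pm$ is read from $(s^\pm,\mathbf a,\mathbf M^\pm_{<i})$. We call this a *sequential coupling*. It is a special case of a bicausal coupling [Backhoff et al., 2017]. Each $\mathbf M^\pm$ has distribution $P(\mathbf M\mid s^\pm,\mathbf a)$, and
$$\Pr(\mathbf M^+=\mathbf m'\mid\mathbf M^-=\mathbf m)=\prod_i\kappa_i^{\pi_i^-,\pi_i^+}(m_i'\mid m_i).\tag{2}$$
The symmetric formula holds given $\mathbf M^+$. Put $H^\pm=h(s^\pm,\mathbf a,\mathbf M^\pm)$.

A sequential coupling need not come from any single causal model, since pairwise couplings of rows need not have a joint extension. It constrains certifiable classifiers nevertheless, because we may use a different model for each profile.

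**Lemma 2.** *For a $\tau$-certifiable classifier and any sequential coupling,*
$$\big|\mathbb E[H^--H^+\mid\mathbf M^-]\big|\le\tau,\qquad\big|\mathbb E[H^--H^+\mid\mathbf M^+]\big|\le\tau.$$

*Proof.* We use response variables [Balke and Pearl, 1994], glued at the observed response as in [Zhou and Sun, 2026]. Fix $\mathbf m$ with $P(\mathbf m\mid s^-,\mathbf a)>0$, and let $\pi_i$ be the parent configuration of $M_i$ in $(s^-,\mathbf a,\mathbf m)$.

Let $U_i$ be a vector indexed by parent configurations, with $f_{M_i}(\pi,U_i)=U_i(\pi)$. Draw $U_i(\pi_i)$ from its row. Given this entry, draw each other $U_i(\pi')$ independently from $\kappa_i^{\pi_i,\pi'}(\cdot\mid U_i(\pi_i))$. Entries for configurations of probability zero are arbitrary. Do this independently for each $i$, and give the other variables any mechanisms with the correct rows.

Every row is reproduced, so the model is compatible. Conditioning on $(s^-,\mathbf a,\mathbf m)$ conditions each $U_i$ only on $U_i(\pi_i)=m_i$. Hence $\mathbf M_{s^+}$ has conditional distribution (2). Equation (1) and Definition 2 give the first inequality at $\mathbf M^-=\mathbf m$. The second is symmetric. □

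### 3.2 Bounding the Correlation at One Attribute

At a relay we want the two values to differ, so that the change travels on, and also to be weakly correlated. We use a two-distribution version of the rule of [Brewer, 1963] and [Durbin, 1967] for sampling two distinct units. From now on, $r=\alpha/(1-\alpha)$ and $\|\cdot\|$ is the $L^2$ norm.

**Proposition 1.** *Let $p,q$ be distributions on a finite set, with all entries at most $\alpha<1$.*

1. *If $\alpha\ge1/2$, they have a coupling with $\kappa(v,v)\le(1-1/r)\min\{p_v,q_v\}$ for all $v$.*
2. *If $\alpha<1/2$, they have a coupling $(V,V')$ with $V\ne V'$ such that*
$$\big|\mathbb E[\phi(V)\psi(V')]\big|\le2\alpha\,\|\phi(V)\|\,\|\psi(V')\|$$
*whenever $\mathbb E\phi(V)=\mathbb E\psi(V')=0$.*

*Proof.* Suppose first that $p_v+q_v<1$ for all $v$. Define
$$w_v=\frac{p_vq_v}{1-p_v-q_v},\qquad w=\sum_vw_v,$$
$$\kappa(u,v)=\frac{p_uq_v+w_uq_v+p_uw_v-w_u\mathbf 1[u=v]}{1+w}.\tag{3}$$
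The diagonal vanishes by the choice of $w_v$, and the other entries are nonnegative. Summing over $v$ gives $p_u$, and summing over $u$ gives $q_v$.

Otherwise $p_v+q_v\ge1$ for some $v$. Set $\kappa(v,v)=p_v+q_v-1$, set $\kappa(u,v)=p_u$ and $\kappa(v,u)=q_u$ for $u\neq v$, and set all other entries to zero. This is a coupling, and
$$\kappa(v,v)/p_v=1-(1-q_v)/p_v\le1-1/r.$$
The same holds with $p$ and $q$ exchanged. This proves part 1.

For part 2, use (3) and normalize $\phi,\psi$ to have norm one. Since they are centered,
$$\mathbb E[\phi(V)\psi(V')]=-\frac{\sum_vw_v\phi_v\psi_v}{1+w}.$$
Put
$$g_v=\sqrt{p_vq_v}\le\alpha,\qquad \ell_v=\frac{g_v}{1-p_v-q_v},\qquad t_v=g_v|\phi_v\psi_v|.$$
Then $w_v=\ell_vg_v$, and it suffices to prove
$$\sum_v\ell_vt_v-2\alpha w\le2\alpha.\tag{4}$$

We need three estimates. First, $\sum_vt_v\le1$ by Cauchy–Schwarz. Second, $p_v\phi_v$ is the covariance of $\phi(V)$ with $\mathbf 1[V=v]$, so $p_v\phi_v^2\le1-p_v$. The same applies to $\psi$, and hence
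$$t_v\le\sqrt{(1-p_v)(1-q_v)}\le1-g_v.$$
Third, $(1-2p_v)(1-2q_v)\ge0$ gives $1-p_v-q_v\ge(1-4g_v^2)/2$. Therefore
$$\ell_v(1-2g_v)\le\frac{2g_v}{1+2g_v}\le c,\qquad\text{where } c=\frac{2\alpha}{1+2\alpha}.$$

Order the values so that $\ell_1\ge\ell_2\ge\cdots$. The first two estimates give
$$\sum_v\ell_vt_v\le\ell_1t_1+\ell_2(1-t_1)\le\ell_1(1-g_1)+\ell_2g_1.$$
Using $w\ge\ell_1g_1+\ell_2g_2$, then $g_1\le\alpha$, and then the third estimate, we obtain
$$\begin{aligned}
\sum_v\ell_vt_v-2\alpha w
&\le\ell_1(1-g_1-2\alpha g_1)+\ell_2(g_1-2\alpha g_2)\\
&\le\ell_1(1-2g_1)(1+g_1)+\alpha\ell_2(1-2g_2)\\
&\le c(1+\alpha)+c\alpha=2\alpha.
\end{aligned}$$
This is (4). □

### 3.3 Extending to Arbitrary Graphs

To combine the attributes without a loss depending on their number, we use martingale increments. The argument is an adaptive version of the tensorization of maximal correlation [Witsenhausen, 1975]. Define
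$$D_i^\pm=\mathbb E[H^\pm\mid\mathbf M^\pm_{\le i}]-\mathbb E[H^\pm\mid\mathbf M^\pm_{<i}],\qquad\delta=\mathbb EH^--\mathbb EH^+.$$
Then $H^\pm-\mathbb EH^\pm=\sum_iD_i^\pm$ and $\operatorname{Var}H^\pm=\sum_i\|D_i^\pm\|^2$. The numbers $\delta$ and $\|D_i^\pm\|$ are the same for every sequential coupling.

**Proposition 2.** *Let the classifier be $\tau$-certifiable, let $I\subseteq\{1,\dots,n\}$, and let $0\le\rho<1$. Suppose that some sequential coupling satisfies $\mathbb E[D_i^-D_i^+]\le\rho\|D_i^-\|\|D_i^+\|$ for all $i\in I$. Then, for both signs,*
$$\sum_{i\in I}\|D_i^\pm\|^2\le\frac{\tau^2-\delta^2}{(1-\rho)^2}.$$

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ coordinates of both sequences. The distribution of $M_i^\pm$ given $\mathcal F_{i-1}$ is its row, which is also its distribution given $\mathbf M^\pm_{<i}$. Thus $\mathbb E[D_i^\pm\mid\mathcal F_{i-1}]=0$. It follows that increments with different indices are orthogonal, even when their signs differ.

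Write $D_I^\pm=\sum_{i\in I}D_i^\pm$ and $\sigma^\pm=\|D_I^\pm\|$. The variable $\Delta=\mathbb E[H^--H^+\mid\mathbf M^-]$ has mean $\delta$, and $|\Delta|\le\tau$ by Lemma 2. Hence $\|\Delta-\delta\|\le b$, where $b=\sqrt{\tau^2-\delta^2}$. Since $D_I^-$ is a centered function of $\mathbf M^-$,
$$b\sigma^-\ge\mathbb E[(H^--H^+)D_I^-]=(\sigma^-)^2-\sum_{i\in I}\mathbb E[D_i^-D_i^+]\ge(\sigma^-)^2-\rho\sigma^-\sigma^+.$$
So $\sigma^-\le b+\rho\sigma^+$. Symmetrically, $\sigma^+\le b+\rho\sigma^-$. The larger of the two is therefore at most $b/(1-\rho)$. □

We can now state the main bound. Let
$$\Lambda(\alpha,d)=\begin{cases}\min\{(1-2\alpha)^{-1},\ \sqrt d\},&\alpha<1/2,\\[2pt] \sqrt{1+r^2+\dots+r^{2(d-1)}},&\alpha\ge1/2.\end{cases}$$
In particular, $\Lambda(1/2,d)=\sqrt d$.

**Theorem 1** (Variance of Certifiable Classifiers). *In an instance of type $(\alpha,d)$, every $\tau$-certifiable classifier satisfies*
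$$\operatorname{Var}\big(h(S,\mathbf Z)\mid\mathbf A=\mathbf a\big)\le\Lambda(\alpha,d)^2\tau^2$$
*for all $\mathbf a$ of positive probability.*

*Proof.* We first show that $\operatorname{Var}H^\pm\le\Lambda^2(\tau^2-\delta^2)$.

**Case 1 ($\alpha\ge1/2$).** Let $I_j$ index the nodes at distance $j$ from $S$ in the tree. We construct one sequential coupling for each $j$. For distinct parent configurations, use part 1 of Proposition 1 at relays of distance less than $j$, and the product coupling at all other nodes.

Fix $i\in I_j$ and let $E_i$ be the event $\pi_i^-=\pi_i^+$. Condition on all of $\mathbf M^-$, and generate $\mathbf M^+$ in order according to (2). The two worlds differ at $S$. At each of the $j-1$ relays between $S$ and $M_i$, if they differ at its tree parent, they differ at the relay with conditional probability at least $1/r$. Hence $\Pr(E_i\mid\mathbf M^-)\le1-r^{1-j}$. The same bound holds given $\mathbf M^+$.

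Outside $E_i$, the two increments are independent and centered given $\mathcal F_{i-1}$. Therefore
$$\begin{aligned}
\mathbb E[D_i^-D_i^+]=\mathbb E[D_i^-D_i^+\mathbf 1_{E_i}]
&\le\|D_i^-\mathbf 1_{E_i}\|\,\|D_i^+\mathbf 1_{E_i}\|\\
&\le(1-r^{1-j})\|D_i^-\|\|D_i^+\|.
\end{aligned}$$
Proposition 2 gives $\sum_{i\in I_j}\|D_i^\pm\|^2\le r^{2(j-1)}(\tau^2-\delta^2)$. Now sum over $1\le j\le d$.

**Case 2 ($\alpha<1/2$).** The instance also has type $(1/2,d)$, so Case 1 gives the factor $\sqrt d$. For the other factor we use a single sequential coupling. For distinct parent configurations, use part 2 of Proposition 1 at every relay and the product coupling at every leaf.

By induction along the tree, the two worlds differ at every relay. Thus $\pi_i^-\ne\pi_i^+$ for all $i$, and
$$\mathbb E[D_i^-D_i^+\mid\mathcal F_{i-1}]\le2\alpha\sqrt{\mathbb E[(D_i^-)^2\mid\mathcal F_{i-1}]\;\mathbb E[(D_i^+)^2\mid\mathcal F_{i-1}]}.$$
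After taking expectations and applying Cauchy–Schwarz, we can use Proposition 2 with $I=\{1,\dots,n\}$ and $\rho=2\alpha$.

In both cases, the variance between the two groups is $P(s^-\mid\mathbf a)P(s^+\mid\mathbf a)\delta^2\le\delta^2/4$. Since $\Lambda\ge1$, the total variance is at most $\Lambda^2(\tau^2-\delta^2)+\delta^2/4\le\Lambda^2\tau^2$. □

## 4 Achieving Exact Fairness by Rounding

Theorem 1 leads to a post-processing rule that requires no counterfactual computation. Let $\bar h(\mathbf a)=P(\hat y^+\mid\mathbf a)$. For an individual with values $(s,\mathbf z)$, we obtain a new decision $\tilde Y$ from $\hat Y$ as follows.

- If $h>\bar h$, change a positive prediction to negative with probability $(h-\bar h)/h$.
- If $h<\bar h$, change a negative prediction to positive with probability $(\bar h-h)/(1-h)$.

All other predictions are kept.

**Theorem 2** (Rounding). *The classifier $\tilde Y$ is flat, and hence exactly fair in every compatible model. If $\hat Y$ is $\tau$-certifiable in an instance of type $(\alpha,d)$, then*
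$$P(\tilde Y\ne\hat Y)\le\Lambda(\alpha,d)\,\tau.$$

*Proof.* Given $(s,\mathbf z)$, the new acceptance rate is $\bar h(\mathbf a)$ and the prediction changes with probability $|h-\bar h|$. By Theorem 1, $\mathbb E|h-\bar h|\le\|h-\bar h\|\le\Lambda\tau$. □

Define the *gain* of a classifier as its accuracy minus the best accuracy of a flat classifier.

**Corollary 1** (Bound on Accuracy Gain). *In an instance of type $(\alpha,d)$, every $\tau$-certifiable classifier has gain at most $\Lambda(\alpha,d)\tau$.*

We compare this with the test that bounds (1) by $\min_{\mathbf m'}h(s,\mathbf a,\mathbf m')$ and $\max_{\mathbf m'}h(s,\mathbf a,\mathbf m')$. When $\mathbf Z=\mathbf X$, these are the bounds of [Wu et al., 2019a]. Every flat classifier passes this test. So replacing it by sharp bounds improves the best attainable accuracy by at most $\Lambda\tau$.

Conversely, a classifier that passes the max/min test has $|h(s^-,\mathbf a,\mathbf m)-h(s^+,\mathbf a,\mathbf m')|\le\tau$ for all possible $\mathbf m,\mathbf m'$. For each $\mathbf a$, its rates lie in an interval of length $2\tau$. Their standard deviation is at most $\tau$, so the same rounding bounds its gain by $\tau$. Any gain beyond $\tau$ in the next section therefore requires tighter bounds.

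## 5 Constructions

Let $\Gamma(\alpha,d,\tau)$ be the supremum of the gain over all instances of type $(\alpha,d)$ and all $\tau$-certifiable classifiers.

**Theorem 3** (Threshold at One Half). *Let $0<\tau\le1$ and $d\ge1$.*

1. *If $\alpha<1/2$, then*
$$\frac\tau2\le\Gamma\le\frac{\tau}{1-2\alpha}.$$
2. *If $\alpha=1/2$, then*
$$\tfrac16\min\{1,\tau\sqrt d\}\le\Gamma\le\min\{1,\tau\sqrt d\}.$$
3. *If $\alpha>1/2$, then*
$$\tfrac12\min\big\{1,\tau e^{(2\alpha-1)\lfloor(d-1)/2\rfloor/9}\big\}\le\Gamma\le\min\big\{1,\tau\sqrt d\,r^{d-1}\big\}.$$

The upper bounds follow from Corollary 1. In all the constructions, $\mathbf Z=\mathbf X$, $\mathbf A=\emptyset$, and both $S$ and $Y$ are uniform, so flat classifiers have accuracy $1/2$. For part 1, take $\mathbf X=\emptyset$, $Y=S$ and $h(s^\pm)=(1\pm\tau)/2$. We prove the other two lower bounds below. A prime denotes the value of an attribute after $S$ is switched.

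### 5.1 Construction at the Threshold

Take the chain $S=M_0\to M_1\to\dots\to M_d$ with the uniform distribution on $\{-1,1\}^{d+1}$. Put
$$T=\sum_{i=1}^dM_{i-1}M_i.$$
Let $Y$ be the sign of $T$, with ties broken by a fair coin. Let $h$ be $(1+\tau T)/2$ clipped to $[0,1]$.

In any compatible model, once $M_k'=M_k$, the two worlds agree at all later nodes. Before the first such $k$ they are opposite, because the variables are binary. So switching $S$ negates a prefix of the chain, which changes at most one term of $T$. It follows that $h$ changes by at most $\tau$, and the classifier is $\tau$-certifiable.

Its gain is $\frac12\mathbb E\min\{1,\tau|T|\}$. The terms of $T$ are independent uniform signs, so $\xi=T/\sqrt d$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. We have
$$\min\{1,\tau|T|\}\ge\min\{1,\tau\sqrt d\}\min\{1,|\xi|\},\qquad\min\{1,|\xi|\}\ge\tfrac23\xi^2-\tfrac19\xi^4.$$
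The last expression has mean at least $1/3$, which proves part 2. □

### 5.2 Construction above the Threshold

We now force the two worlds to merge, for every record and every compatible model. The difficulty is that a record of unlikely values puts little restriction on the counterfactual in Lemma 1. We arrange that an unlikely value cannot occur twice in a row, and add side attributes that the counterfactual cannot fully control.

**Lemma 3.** *If $L,R$ are independent on $\{1,2,3\}$ and take each value with probability at most $2/3$, then $1/9\le\Pr(L=R)\le5/9$.*

*Proof.* The probability is bilinear in the two distributions. The extreme distributions are the permutations of $(2/3,1/3,0)$, whose inner products lie between $1/9$ and $5/9$. □

Let $N=d-1$ and encode $S$ as $T_0\in\{1,2\}$. For each $t=1,\dots,N$, add the following attributes.

- For $k\in\{1,2\}$, the attributes $L_{t,k}$ and $R_{t,k}$ have the single parent $T_{t-1}$. Each is uniform on $\{1,2,3\}$ if $T_{t-1}=k$, and uniform on $\{1,2\}$ otherwise.
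- The attribute $T_t\in\{0,1,2\}$ has $T_{t-1}$ and these four attributes as parents. If $T_{t-1}=0$, it is uniform on $\{1,2\}$. If $T_{t-1}=k\neq0$, it is $0$ with probability $1-\alpha$ and takes its *preferred value* with probability $\alpha$. The preferred value is $1$ if $L_{t,k}=R_{t,k}$, and $2$ otherwise.

Finally, add a uniform bit $W$ with the single parent $T_N$, and let $Y=W$. All row entries are at most $\alpha$, and every attribute is within distance $d$ of $S$. So the instance has type $(\alpha,d)$.

**Proposition 3.** *In every compatible model and given any record of positive probability,*
$$\Pr(W'\ne W)\le\eta,\qquad\text{where }\eta=e^{-(2\alpha-1)\lfloor N/2\rfloor/9}.$$

*Proof.* By Lemma 1, we can generate the counterfactual world in order from independent exogenous variables. If $T_{t-1}'=T_{t-1}$, all later attributes agree. Suppose instead that $T'_{t-1}\ne T_{t-1}$ and that the record has $T_t=j\ne0$. We condition on the counterfactual history up to $T'_{t-1}$ and consider two cases.

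**Case 1 ($T'_{t-1}=0$).** Then $T_{t-1}\ne0$, so the recorded transition to $j$ has probability $\alpha$. Lemma 1 gives $\Pr(T_t'\ne j)\le1/(2\alpha)$. The worlds merge with probability at least $(2\alpha-1)/2$.

**Case 2 ($T'_{t-1}=k\ne0$).** Since $T_{t-1}\ne k$, the recorded values of $L_{t,k}$ and $R_{t,k}$ each have conditional probability $1/2$. By Lemma 1, their counterfactual values are independent and take each value with probability at most $2/3$. By Lemma 3, the counterfactual preferred value is $j$ with probability at least $1/9$. The recorded transition to $j$ has probability at least $1/2$, so on this event Lemma 1 gives $\Pr(T'_t\ne j)\le2(1-\alpha)$. The worlds merge with probability at least $(2\alpha-1)/9$.

A possible record has no two consecutive zeros among $T_1,\dots,T_N$. It therefore has at least $\lfloor N/2\rfloor$ nonzero entries. Each of them multiplies the probability of remaining unmerged by at most $1-(2\alpha-1)/9$. □

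Now take $\gamma=\min\{1,\tau/\eta\}$ and $h=\frac12+\gamma(W-\frac12)$. By Proposition 3, its counterfactual difference is at most $\gamma\eta\le\tau$. Its gain is $\gamma/2$. This proves part 3 and completes the proof of Theorem 3. □

In particular, a perfect classifier becomes certifiable at depth $O\big(1+\log(1/\tau)/(2\alpha-1)\big)$. On the same instance, the max/min test allows accuracy at most $1/2+\tau$.

### 5.3 Variations

**Positive binary data.** The preceding construction has rows with zero entries. Even for strictly positive binary distributions, the gain above the threshold can grow faster than $\sqrt d$.

**Proposition 4.** *Let $\alpha>1/2$, $d\ge3$ and $\gamma=\tau/(1+1/\ln r)$. Some instance of type $(\alpha,d)$ with binary attributes and strictly positive $P$ has a $\tau$-certifiable classifier with gain at least $\alpha(1-\alpha)\min\{1,\gamma(d-2)\}$.*

*Proof.* Take a chain $S\to M_1\to\dots\to M_{d-1}\to W$ of independent signs, with $P(M_i=1)=\alpha$ and $S,W$ uniform. Let $K$ count the sign changes in $M_1,\dots,M_{d-1}$. Set $Y=W$ and $h=\frac12(1+W\min\{1,\gamma K\})$.

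As in Section 5.1, switching $S$ negates a prefix, so $|K'-K|\le1$. A record has at least $K/2$ entries $M_i=1$. By Lemma 1, the change passes each of them with probability at most $1/r$. Hence $\Pr(W'\ne W)\le r^{-K/2}$ given the record. The counterfactual difference is at most
$$\frac\gamma2+\gamma Kr^{-K/2}\le\frac\gamma2+\frac{2\gamma}{e\ln r}\le\tau.$$
Since $0\le K\le d-2$, concavity bounds the gain by
$$\tfrac12\mathbb E\min\{1,\gamma K\}\ge\frac{\mathbb EK}{2(d-2)}\min\{1,\gamma(d-2)\}.$$
Finally, $\mathbb EK=2\alpha(1-\alpha)(d-2)$. □

**Fairness in one direction.** Corollary 1 fails, even for $d=1$, if only the change from $s^-$ to $s^+$ is constrained. Give a uniform $S$ exactly $N$ pairs of children $L_k,R_k$, with no other edges. Let each child be uniform on $\{1,2\}$ under $s^-$ and on $\{1,2,3\}$ under $s^+$. Let $Y$ be the parity of the number of equal pairs.

Consider the classifier that tosses a fair coin under $s^-$ and outputs $Y$ under $s^+$. By Lemmas 1 and 3, its counterfactual difference from $s^-$ to $s^+$ is at most $\frac12(7/9)^N$. Its accuracy is $3/4$, while the best flat accuracy tends to $1/2$ as $N\to\infty$.

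## 6 Conclusion

We studied how much accuracy can be gained from the descendants of the sensitive attribute when counterfactual fairness must be certified from a causal graph and observational data. Sequential couplings give a variance bound for all certifiable classifiers, together with a rule that rounds them to exactly fair ones. The largest gain per unit of tolerance is bounded below the threshold $\alpha=1/2$, grows as $\sqrt d$ at the threshold, and grows exponentially above it.

We have not determined the optimal dependence on $\alpha$ below the threshold, or the base of the exponential above it. For strictly positive distributions with $\alpha>1/2$, our results leave the growth between linear and exponential. The upper bounds make no claim about profile sets that omit some of their ancestors.
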